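# A Short Proof of Linear Convergence of Gradient Descent for Overparametrized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Min, Tarmoun, Mallada and Vidal (2025) gave a linear convergence rate for gradient descent on two-layer linear networks with a smooth, strongly convex loss. Their theorem allows finite width, general initialization and growing step sizes. We give a short, self-contained proof of it. The main difficulty is to bound the spectra of the two layers in terms of their product and their imbalance. We show that the upper and lower bounds both follow from three moments of the imbalance matrix at a single vector. A telescoping sum then controls the whole trajectory, and the only induction hypothesis is that the loss contracts. No Hessian is used. We obtain the original constants and step size range, with one necessary exception. For rectangular matrices with positive margin, the printed rate is false. We give a counterexample and prove that case with a corrected constant.

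## 1 Introduction

Two-layer linear networks are the simplest models in which one can ask why gradient descent (GD) succeeds on a nonconvex training loss. The loss has the form $\ell(W_1W_2^\top)$. Even when $\ell$ is smooth and strongly convex, this function generally has neither a global smoothness constant nor a global Polyak-Łojasiewicz (PL) constant. Xu et al. (2025, Theorem 3.2) showed that local versions of both constants stay under control along the iterates. This yields a linear rate whenever the initialization has enough *imbalance* or a positive *margin*.

**The known proof is long and relies on earlier spectral results.** It first derives a Descent Lemma by estimating the Hessian along each step. It then runs a simultaneous induction on the loss, the product, the imbalance and the spectrum of a weight-dependent operator $\mathcal T$. The link between the last two is quoted from Xu et al. (2023), and its harder half goes back to Min et al. (2022). This paper replaces the whole chain, including the quoted results (Table 1).

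**One constant needs a correction.** The rate of Xu et al. (2025) credits the margin to both layers. When the product is rectangular, only one layer can be credited with it, as in the gradient flow bound of Min et al. (2022). We prove the theorem exactly as printed when the product is square or the margin is zero. In the remaining case the printed statement is false (Proposition 3.1), and we prove it with the corrected constant for the same set of initializations.

*Table 1: Comparison of the two proofs.*

| | Xu et al. (2025) | This paper |
|---|---|---|
| Descent Lemma | Taylor remainder and five lemmas | one use of the smoothness of $\ell$ |
| Spectrum of $\mathcal T$ | two lemmas quoted from earlier work | proved from three moments |
| Drift of the imbalance | needs bounds on $\mathcal T$ at all earlier steps | telescopes against the loss |
| Induction hypotheses | four | one |

### 1.1 Main Contribution

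- We bound the spectra of the layers from both sides by testing three polynomials of the imbalance matrix on one vector (Lemma A.1). The bounds commute with shifts of the imbalance eigenvalues, so their perturbation analysis is immediate.
- We reduce the control of the trajectory to one scalar, the sum of the squared step lengths (Lemma 3.1). This sum is at most $4\eta_0L(0)$, even though the step sizes may grow.
- We derive the local Descent Lemma without second derivatives (Theorem 3.1).

The only outside facts we use are textbook inequalities for convex functions and for eigenvalues.

### 1.2 Related work

The convergence theorem, its constants and the plan of bounding local PL and smoothness constants are due to Xu et al. (2025), building on Xu et al. (2023). We know of no other proof of the full statement. The near conservation of the imbalance under GD was used by Du et al. (2018) and Arora et al. (2019). The latter also used the margin.

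The lower bound in Lemma A.1 is due to Min et al. (2022), and the upper bound is the one behind the constant $\alpha_2$ of Xu et al. (2023, 2025). Our contribution there is the proof. Testing moments against nonnegative polynomials is classical (Karlin and Studden, 1966). The step we have not seen elsewhere is the choice of test vector.

Two further ideas are borrowed. Nguegnang et al. (2021) charge the drift of the imbalance to the decrease of the loss, for the squared loss and uniformly bounded steps. We add a geometric weight to allow growing steps. Arora et al. (2019) and Xu et al. (2023) insert the update of the product into the smoothness inequality of $\ell$. We combine this with norm estimates that Xu et al. (2025) use inside their Hessian calculation.

Recently, Zhang and Peyré (2026) proved linear convergence of GD for the wider class of smooth PL losses, using conservation laws for the covariance of the weights. Their theorem takes a constant step size and assumes, in our notation, $a_++a_->0$. It does not cover growing steps or initializations that have only a margin, and its rate has no margin term.

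**Notation.** The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed in decreasing order. They are set to zero when $j$ exceeds the smaller dimension of the matrix. We write $[x]_+=\max(x,0)$. We use the Courant-Fischer theorem and two inequalities of Weyl (Horn and Johnson, 2013): $A\preceq B$ implies $\lambda_j(A)\le\lambda_j(B)$, and $|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|$.

## 2 Preliminaries

For a width $h\ge\min(n,m)$, consider

$$\min_{W\in\mathbb R^{n\times m}}\ell(W),\tag{Problem 1}$$

$$\min_{W_1\in\mathbb R^{n\times h},\,W_2\in\mathbb R^{m\times h}}L(W_1,W_2)=\ell(W_1W_2^\top).\tag{Problem 2}$$

### 2.1 Standard inequalities for Problem 1

**Assumption 2.1.** The loss $\ell$ is $K$-smooth and $\mu$-strongly convex, and its minimizer $W^*$ has $\ell(W^*)=0$.

This assumption is in force throughout. It gives $\mu\le K$ and the following inequalities (Nesterov, 2018, §2.1):

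$$\ell(W+E)\le\ell(W)+\langle\nabla\ell(W),E\rangle+\tfrac K2\|E\|^2,\tag{1}$$

$$2\mu\,\ell(W)\le\|\nabla\ell(W)\|^2\le2K\ell(W),\tag{2}$$

$$\tfrac\mu2\|W-W^*\|^2\le\ell(W)\le\tfrac K2\|W-W^*\|^2.\tag{3}$$

### 2.2 GD for Problem 2

Define the product, the imbalance and the operator $\mathcal T$ by

$$W=W_1W_2^\top,\qquad D=W_1^\top W_1-W_2^\top W_2,\qquad \mathcal T(E)=(EW_2,\;E^\top W_1).$$

Their values at iteration $t$ are $W(t)$, $D(t)$ and $\mathcal T_t$, and the loss is $L(t)$. With $G_t=\nabla\ell(W(t))$, the chain rule gives $\nabla L(t)=\mathcal T_t(G_t)=:(A_t,B_t)$. GD is the iteration

$$W_1(t+1)=W_1(t)-\eta_tA_t,\qquad W_2(t+1)=W_2(t)-\eta_tB_t.\tag{4}$$

The adjoint of $\mathcal T$ is $\mathcal T^*(A,B)=AW_2^\top+W_1B^\top$, so $\mathcal T^*\mathcal T(E)=W_1W_1^\top E+EW_2W_2^\top$. Outer products of eigenvectors diagonalize this map. Hence

$$\operatorname{spec}(\mathcal T^*\mathcal T)=\{p+q:\ p\in\operatorname{spec}(W_1W_1^\top),\ q\in\operatorname{spec}(W_2W_2^\top)\}.\tag{5}$$

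The least and greatest elements of this set are $\sigma_{\min}^2(\mathcal T)$ and $\sigma_{\max}^2(\mathcal T)$.

## 3 Convergence of GD for Problem 2

We state the one-step estimate in §3.1 and the convergence theorem in §3.2, and we outline the argument in §3.3. Appendices A to C contain the complete proof.

### 3.1 Local PL inequality and Descent Lemma

Following Xu et al. (2025), set

$$\mu_t=\mu\,\sigma_{\min}^2(\mathcal T_t),\qquad \rho(\eta_t,t)=1-2\mu_t\eta_t+\mu_tK_t\eta_t^2,$$

$$K_t=\sqrt{2KL(t)}+6K^2\sigma_1(W(t))L(t)\eta_t^2+K\sigma_{\max}^2(\mathcal T_t)\Bigl(1+3\eta_t\sqrt{2KL(t)}\Bigr).$$

**Theorem 3.1** (Xu et al., 2025, Theorem 3.1). *For every $\eta_t>0$,*

$$\|\nabla L(t)\|^2\ge2\mu_tL(t),\qquad L(t+1)\le L(t)-\Bigl(\eta_t-\tfrac12K_t\eta_t^2\Bigr)\|\nabla L(t)\|^2.\tag{6}$$

*In particular, if $\eta_tK_t\le1$, then*

$$L(t+1)\le\rho(\eta_t,t)L(t),\qquad \eta_t\|\nabla L(t)\|^2\le2\bigl(L(t)-L(t+1)\bigr).\tag{7}$$

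The proof is in Appendix B.

### 3.2 Linear convergence of Problem 2 with GD

The spectral constants are built from one function,

$$f(a,b,w)=\frac{a+b+\sqrt{(a-b)^2+4w^2}}2,$$

the larger root $p$ of $(p-a)(p-b)=w^2$. It is nondecreasing in $a$, in $b$ and in $w\ge0$. It also satisfies

$$f(a+\delta,b+\delta,w)=f(a,b,w)+\delta.\tag{8}$$

*Table 2: Constants fixed by the initialization.*

| Symbol | Definition |
|---|---|
| $\lambda_+,\ \lambda_-$ | $[\lambda_1(D(0))]_+,\quad[\lambda_1(-D(0))]_+$ |
| $a_+,\ a_-$ | $[\lambda_n(D(0))]_+,\quad[\lambda_m(-D(0))]_+$ |
| $R$ | $\sqrt{K/\mu}\,\lVert W(0)-W^*\rVert$ |
| $\gamma_j$ | $[\sigma_j(W^*)-R]_+$ |
| $\beta_1$ (the margin) | $\gamma_{\min(n,m)}$ |
| $\beta_2$ | $\sigma_1(W^*)+R$ |
| $\alpha_1$ | $f(a_+,-\lambda_-,\gamma_n)+f(a_-,-\lambda_+,\gamma_m)$ |
| $\alpha_2$ | $f(\lambda_+,0,\beta_2)+f(\lambda_-,0,\beta_2)$ |

Monotonicity of $f$ gives $\alpha_1\le\alpha_2$. For an initial step size $\eta_0>0$, put

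$$r=\sqrt{1+\eta_0^2},\qquad \varepsilon=\alpha_2\bigl(e^{\sqrt{\eta_0}}-1\bigr),\qquad \bar\mu=\mu(\alpha_1-2\varepsilon),$$

$$\bar\rho=1-2\bar\mu\eta_0+\bar\mu\bar K_0\eta_0^2,\qquad \Delta=r^2\bar\rho,$$

$$\bar K_t=\sqrt{2KL(0)\bar\rho^{\,t}}+6K^2\beta_2L(0)\eta_0^2\Delta^t+K(\alpha_2+\varepsilon)\Bigl(1+3\eta_0\sqrt{2KL(0)\Delta^t}\Bigr).$$

These definitions are not circular, since $\bar K_0$ involves neither $\bar\rho$ nor $\Delta$. Xu et al. (2025) write $\bar\rho(\eta_0,0)$ for $\bar\rho$.

**Theorem 3.2** (Linear convergence). *Suppose $\alpha_1>0$. There is $\eta_{\max}>0$ such that every $\eta_0\in(0,\eta_{\max})$ satisfies*

$$\bar\mu>0,\qquad\Delta<1,\qquad2\eta_0L(0)(1-\bar\rho)\le\varepsilon(1-r\bar\rho).\tag{9}$$

*Suppose that (9) holds and that the step sizes obey*

$$\eta_0\le\eta_t\le\min\bigl((1+\eta_0^2)^{t/2}\eta_0,\ 1/K_t\bigr).\tag{10}$$

*Then for all $t\ge0$ we have $\bar\mu\le\mu_t\le K_t\le\bar K_t$ and*

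$$L(t+1)\le\rho(\eta_t,t)L(t)\le\bar\rho\,L(t)\le\bar\rho^{\,t+1}L(0),\qquad\text{with }0\le\bar\rho<1.\tag{11}$$

**Relation to the original statement.** Xu et al. (2025) use the quantities $\Delta_\pm=\lambda_\pm-a_\pm$ and $\underline\Delta=a_++a_-$. After this substitution, all their constants agree with ours, except that their $\alpha_1$ is

$$\tilde\alpha_1=f(a_+,-\lambda_-,\beta_1)+f(a_-,-\lambda_+,\beta_1).$$

If $n=m$ or $\beta_1=0$, then $\tilde\alpha_1=\alpha_1$. In every case, each of the two numbers is positive exactly when $a_++a_->0$ or $\beta_1>0$. The hypothesis on the initialization is therefore the same. The change in the rectangular case is needed, as Appendix D shows.

**Proposition 3.1.** *There is an instance with $n=2$, $m=1$ and $\tilde\alpha_1>0$ in which (11), with $\tilde\alpha_1$ in place of $\alpha_1$, fails for every sufficiently small constant step size.*

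**Requirement on the step size.** One may take for $\eta_{\max}$ the explicit threshold of Xu et al. (2025, Appendix E). If (9) holds and $\eta_0\bar K_0\le1$, then every schedule with $\eta_0\le\eta_t\le\min(r^t\eta_0,1/\bar K_t)$ satisfies (10). This includes the constant schedule. Both facts are checked in Appendix C.3.

### 3.3 Proof sketch

The argument tracks the scalar

$$S_t=\sum_{k<t}\eta_k^2\|\nabla L(k)\|^2.$$

**Step one: $S_t$ controls the spectrum.** The following lemma places no restriction on the step sizes.

**Lemma 3.1.** *If $L(t)\le L(0)$, then $\sigma_1(W(t))\le\beta_2$ and*

$$\alpha_1-S_t\le\sigma_{\min}^2(\mathcal T_t)\le\sigma_{\max}^2(\mathcal T_t)\le\alpha_2+S_t.$$

The reason is that the spectra of the layers lie between values of $f$ at eigenvalues of $D(t)$. Those eigenvalues move by at most $S_t$, and (8) passes the shift through $f$.

**Step two: the loss controls $S_t$.** Suppose the loss has contracted by $\bar\rho$ at every step before $t$. By (7), the $k$-th term of $S_t$ is then at most $4\eta_0$ times the decrease of $r^kL(k)$. The sum telescopes, and Lemma 3.1 gives the contraction at step $t$.

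## 4 Conclusion

Linear convergence of GD for two-layer linear networks follows from one use of smoothness, three moments of the imbalance and a telescoping sum. The argument does not need $\ell$ to be twice differentiable. It also keeps the spectrum of $\mathcal T_t^*\mathcal T_t$ within $4\eta_0L(0)$ of $[\alpha_1,\alpha_2]$, an error that involves no condition number.

## Appendix A. Preliminary lemma

**Lemma A.1** (Three moments). *Let $h\ge n+m$, let $W_1,W_2$ be arbitrary, and let $\lambda_1\ge\dots\ge\lambda_h$ be the eigenvalues of $D$. Then $\lambda_n\ge0\ge\lambda_{n+1}$, and every eigenvalue $p$ of $W_1W_1^\top$ satisfies*

$$f\bigl(\lambda_n,\lambda_h,\sigma_n(W)\bigr)\le p\le f\bigl(\lambda_1,0,\sigma_1(W)\bigr).$$

*Proof.* The quadratic form of $D$ is nonnegative on $\ker W_2$, which has dimension at least $n$. It is nonpositive on $\ker W_1$, which has codimension at most $n$. By Courant-Fischer, $\lambda_n\ge0\ge\lambda_{n+1}$.

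Ordered eigenvalues and singular values are continuous, and $h\ge n+m$. By density we may therefore assume that the $n+m$ rows of $W_1$ and $W_2$ are linearly independent.

Let $x$ be a unit eigenvector for $p$, and put $w=\|W^\top x\|\in[\sigma_n(W),\sigma_1(W)]$. Choose $y\in\mathbb R^h$ with

$$W_1y=x,\qquad W_2y=0.$$

Then $Dy=W_1^\top x$, so

$$y^\top Dy=1,\qquad y^\top D^2y=p,\qquad y^\top D^3y=\|W_1W_1^\top x\|^2-\|W_2W_1^\top x\|^2=p^2-w^2.$$

The spectrum of $D$ lies in $[\lambda_h,0]\cup[\lambda_n,\lambda_1]$. On this set the polynomials

$$z(z-\lambda_n),\qquad z(z-\lambda_n)(z-\lambda_h),\qquad z^2(\lambda_1-z)$$

are nonnegative. For these three polynomials $P$, the inequality $y^\top P(D)y\ge0$ reads

$$p\ge\lambda_n,\qquad(p-\lambda_n)(p-\lambda_h)\ge w^2,\qquad p(p-\lambda_1)\le w^2.$$

The first two give $p\ge f(\lambda_n,\lambda_h,w)$, and the third gives $p\le f(\lambda_1,0,w)$. Monotonicity of $f$ in $w$ finishes the proof. ∎

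## Appendix B. Proof of Theorem 3.1

Drop the index $t$, and write $g=\nabla L=\mathcal T(G)=(A,B)$ and $s=\sigma_{\max}^2(\mathcal T)$. By (2),

$$\|g\|^2\ge\sigma_{\min}^2(\mathcal T)\|G\|^2\ge2\mu_tL.$$

Multiplying out (4) gives $W(t+1)=W-\eta X+\eta^2Y$, where

$$X=\mathcal T^*(g)=\mathcal T^*\mathcal T(G),\qquad Y=AB^\top=GW^\top G.$$

We have $\langle G,X\rangle=\|g\|^2$. Each of the four expressions for $X$ and $Y$ gives one bound:

$$\|X\|^2\le s\|g\|^2,\qquad\|X\|\le s\|G\|,\qquad\|Y\|\le\tfrac12\|g\|^2,\qquad\|Y\|\le\sigma_1(W)\|G\|^2.$$

Therefore (1) yields

$$\begin{aligned}
L(t+1)-L+\eta\|g\|^2
&\le\eta^2\|G\|\|Y\|+\tfrac{K\eta^2}2\bigl(\|X\|^2+2\eta\|X\|\|Y\|+\eta^2\|Y\|^2\bigr)\\
&\le\tfrac{\eta^2}2\|g\|^2\Bigl(\|G\|+Ks+K\eta s\|G\|+\tfrac K2\eta^2\sigma_1(W)\|G\|^2\Bigr).
\end{aligned}$$

Since $\|G\|^2\le2KL$, the last bracket is at most $K_t$, term by term. This proves (6). If $\eta K_t\le1$, then $\eta-K_t\eta^2/2\ge\eta/2>0$, and (7) follows. ∎

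## Appendix C. Proof of Theorem 3.2

### C.1 Proof of Lemma 3.1

Append zero columns to $W_1$ and $W_2$ until $h\ge n+m$. These columns stay zero under (4) and only add zero eigenvalues to $D$. They do not change $W(t)$, $\mathcal T_t^*\mathcal T_t$, $S_t$ or Table 2. By the sign statement in Lemma A.1, the eigenvalues $\lambda_1,\lambda_n,\lambda_h$ of $D(0)$ now equal $\lambda_+,a_+,-\lambda_-$.

From (3) and $L(t)\le L(0)$ we get $\|W(t)-W^*\|\le R$. By Weyl's inequality, $\gamma_j\le\sigma_j(W(t))\le\beta_2$ for every $j$.

At each step $W_1^\top A=W_1^\top GW_2=B^\top W_2$, so the terms linear in $\eta_k$ cancel in the update of $D$:

$$D(k+1)-D(k)=\eta_k^2\bigl(A_k^\top A_k-B_k^\top B_k\bigr).$$

Put $\delta_1=\sum_{k<t}\eta_k^2\|A_k\|^2$ and $\delta_2=\sum_{k<t}\eta_k^2\|B_k\|^2$. Then $\delta_1+\delta_2=S_t$ and

$$D(0)-\delta_2I\preceq D(t)\preceq D(0)+\delta_1I.$$

Apply Lemma A.1 at time $t$, followed by Weyl's inequality, the monotonicity of $f$ and (8). Every eigenvalue $p$ of $W_1(t)W_1(t)^\top$ satisfies

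$$f(a_+,-\lambda_-,\gamma_n)-\delta_2\le p\le f(\lambda_+,0,\beta_2)+\delta_1.$$

Exchanging the layers replaces $D$ by $-D$ and $W$ by $W^\top$. So every eigenvalue $q$ of $W_2(t)W_2(t)^\top$ satisfies

$$f(a_-,-\lambda_+,\gamma_m)-\delta_1\le q\le f(\lambda_-,0,\beta_2)+\delta_2.$$

Add the two displays and use (5). ∎

### C.2 Proof of the theorem

**The constants.** Assume $\bar\mu>0$ and $\Delta<1$. Since $\bar\mu\le K\alpha_2\le\bar K_0$, we have

$$0\le(1-\bar\mu\eta_0)^2\le\bar\rho\le\Delta<1.$$

In particular $\bar K_t\le\bar K_0$. Also $r\bar\rho=\sqrt{\Delta\bar\rho}\le\sqrt{\bar\rho}$, so

$$0<C:=\frac{1-\bar\rho}{1-r\bar\rho}\le1+\sqrt{\bar\rho}\le2.$$

The third condition in (9) says that $2C\eta_0L(0)\le\varepsilon$.

**Existence of $\eta_{\max}$.** As $\eta_0\to0$, we have $\bar\mu\to\mu\alpha_1>0$ and $\Delta=1-2\mu\alpha_1\eta_0+o(\eta_0)$. Eventually $4\eta_0L(0)\le\alpha_2\sqrt{\eta_0}\le\varepsilon$ as well. Hence (9) holds for all sufficiently small $\eta_0$.

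**Induction.** Assume (9) and (10). Fix $t\ge0$ and suppose that $L(k+1)\le\bar\rho L(k)$ for all $k<t$. This is vacuous when $t=0$. For such $k$,

$$C\bigl(L(k)-rL(k+1)\bigr)-\bigl(L(k)-L(k+1)\bigr)=\frac{(r-1)\bigl(\bar\rho L(k)-L(k+1)\bigr)}{1-r\bar\rho}\ge0.$$

Together with (7) and $\eta_k\le r^k\eta_0$, this gives

$$\begin{aligned}
S_t&\le2\eta_0\sum_{k<t}r^k\bigl(L(k)-L(k+1)\bigr)\\
&\le2C\eta_0\sum_{k<t}\bigl(r^kL(k)-r^{k+1}L(k+1)\bigr)\le2C\eta_0L(0)\le\varepsilon.
\end{aligned}$$

The induction hypothesis also gives $L(t)\le\bar\rho^{\,t}L(0)\le L(0)$, and hence $\eta_t^2L(t)\le\eta_0^2\Delta^tL(0)$. Insert these bounds and those of Lemma 3.1 into the definitions of $\mu_t$ and $K_t$. The result is

$$\bar\mu\le\mu_t\le K_t\le\bar K_t\le\bar K_0,\tag{12}$$

where $\mu_t\le K_t$ holds because $\mu\le K$.

With the number $K_t$ held fixed, $2\eta-K_t\eta^2$ is nonnegative and increasing on $[0,1/K_t]$. By (10) and (12),

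$$1-\rho(\eta_t,t)=\mu_t(2\eta_t-K_t\eta_t^2)\ge\bar\mu(2\eta_0-K_t\eta_0^2)\ge\bar\mu(2\eta_0-\bar K_0\eta_0^2)=1-\bar\rho.$$

Now (7) gives $L(t+1)\le\rho(\eta_t,t)L(t)\le\bar\rho L(t)$. This closes the induction and proves (11). ∎

### C.3 The remarks on the step size

This subsection is not needed for Theorem 3.2.

**The explicit threshold.** The threshold of Xu et al. (2025, Theorem E.1 with $c=\frac12$, $d=2$) is a minimum of three numbers. One is the value of $\eta_0$ at which $\bar\mu$ vanishes. Another is the least positive root, or $\infty$ if there is none, of

$$4KL(0)\eta_0^2=\bigl(1-e^{-\sqrt{\eta_0}}\bigr)(1-\Delta).$$

The right side is asymptotic to $2\mu\alpha_1\eta_0^{3/2}$ as $\eta_0\to0$. It therefore exceeds the left side near zero and, by continuity, up to that root. Also $1-e^{-\sqrt{\eta_0}}=\varepsilon/(\alpha_2+\varepsilon)$. So below their threshold we have $\bar\mu>0$, $\Delta<1$ and

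$$2\eta_0L(0)(1-\bar\rho)\le4\bar\mu L(0)\eta_0^2\le4K(\alpha_2+\varepsilon)L(0)\eta_0^2\le\varepsilon(1-\Delta)\le\varepsilon(1-r\bar\rho).$$

Thus (9) holds on their whole range.

**Admissible schedules.** The induction obtains (12) at time $t$ before it uses $\eta_t\le1/K_t$. Hence a schedule with $\eta_0\le\eta_t\le\min(r^t\eta_0,1/\bar K_t)$ satisfies (10) at each step in turn. If $\eta_0\bar K_0\le1$, this interval contains $\eta_0$ for every $t$.

## Appendix D. Proof of Proposition 3.1

Let $n=2$, $m=1$ and $\ell(W)=\frac12\|W-W^*\|^2$ with $W^*=e_1+\frac34e_2$, so that $\mu=K=1$. For a unit vector $u\in\mathbb R^h$ and a number $\theta\ge2$, take

$$W_1(0)=\theta\,e_1u^\top,\qquad W_2(0)=\theta^{-1}u^\top.$$

Then $W(0)=e_1$ and $\beta_1=\frac54-\frac34=\frac12$. Thus $\alpha_1>0$, and by Appendix C.3 all small constant step sizes satisfy (10).

The imbalance $D(0)=(\theta^2-\theta^{-2})uu^\top$ has $a_+=\lambda_-=0$. Hence $\tilde\alpha_1\ge f(0,0,\frac12)=\frac12$. With $\tilde\alpha_1$ in place of $\alpha_1$, the bound (11) would give

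$$L(1)/L(0)\le1-\eta_0+o(\eta_0).$$

However, $G_0=-\frac34e_2$, so $B_0=G_0^\top W_1(0)=0$ and $W(1)-W^*=(1-\eta_0\theta^{-2})G_0$. Therefore

$$L(1)/L(0)=(1-\eta_0\theta^{-2})^2\ge1-\eta_0/2,$$

which contradicts the previous bound for all small $\eta_0$. Since $\theta$ can be arbitrarily large, no fixed positive multiple of $\tilde\alpha_1$ gives a valid rate either. ∎
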